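\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}
\usepackage{enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand{\proofbegin}{\paragraph{Proof.}}
\newcommand{\proofend}{$\blacksquare$\bigskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\law}{\mathcal{L}}

\begin{document}

\title{Anticipating the Effect of a New Batch of Data\\ under an Arbitrary Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\tableofcontents

\section{Introduction}

Let $X_1,\dots,X_n$ be a sample from an unknown distribution $F$ on the real line and let $Y_n$ be its mean. Appending a batch of $k$ further observations from $F$ moves the mean by $\Delta_{n,+k}=Y_{n+k}-Y_n$. To decide whether the move caused by an actual batch is surprising, one needs the law $F_+$ of $\Delta_{n,+k}$. This law involves $n+k$ observations, and only $n$ are known to come from $F$.

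\citet{MB} proposed to use instead the move caused by deleting $k$ observations. They showed that the two laws differ by a term of order $k/n$ when $k\sim n^\alpha$, under moment and non-lattice conditions and for a range of exponents $\alpha<1$. In their statements $F$ stays fixed while $n$ grows. Their motivating data are DNA alignments, where some site patterns are expected only a few times in the whole sample, and a limit at fixed $F$ does not describe such patterns. This suggests two questions. Does deletion imitate addition for all $F$ at once? And, whatever the method, how large a batch can be anticipated from $n$ observations of an arbitrary distribution?

We measure errors in Kolmogorov distance and take the worst case over all $F$, with no moment condition. Deletion then works only after multiplication by exactly $(n-k)/(n+k)$, and its error is of order $\sqrt{k/n}$. Replacing the deleted observations by duplicates brings the error down to order $k/n$, and no statistic of the sample does better. Signed combinations of resampling laws go much further. For $k\sim n^\alpha$, the law $F_+$ can be estimated with uniformly vanishing bias if and only if $\alpha<2$, and for $1<\alpha<2$ the smallest possible bias is
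\[
\exp\left\{-(1+o(1))\frac{n^2}{2k}\right\}.
\]

The resampling literature studies similar procedures. \citet{Wu} considers the histogram of the delete-$k$ jackknife values. \citet{PR} show that subsampling needs little more than the existence of a limit law, and \citet{BY} apply Richardson extrapolation to bootstrap distributions. These results are again asymptotic at fixed $F$. The batch prediction intervals of \citet{LTD} are valid for every $F$, but they bound a coverage probability and do not approximate a law. Sample amplification \citep{AGSV} tries to turn $n$ observations into $n+k$, with an error measured in total variation. For distributions on $m$ points this is limited to $k$ of order $n/\sqrt m$, so it gives nothing for arbitrary $F$.

The closest results are the uniform limit theorems of \citet{AZ}. Write $F^n$ for the law of $X_1+\dots+X_n$. By the method of triangular functions of \citet{Arak}, the Kolmogorov distance between $F^n$ and $F^{n+2k}$ is at most $Ck/n$ for every \emph{symmetric} $F$. Multivariate versions are due to \citet{Z88} and \citet{GZ}. Without symmetry the distance between $F^n$ and $F^{n+1}$ is $\mathcal O(n^{-1/2})$, with an absolute constant if $0$ is a median and a constant depending on $F$ for other non-degenerate laws; see \citet{Z23} for a recent account. These inequalities change the number of summands. Our problem requires changing their coefficients as well, for laws that are neither symmetric nor centered. Proposition~\ref{Prop:Merge} does this, and contains the inequality for symmetric $F$ as a special case. Its proof uses hypercontractivity on the discrete cube in place of triangular functions.

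Section~\ref{Sec:Def} defines the statistics and explains where the rates come from. Section~\ref{Sec:Main} states the three theorems. Section~\ref{Sec:Appli} gives the corresponding resampling procedure and discusses the scope of the results. All three theorems are proved in Section~\ref{Sec:Proofs}.

\section{Definitions and Notations}
\label{Sec:Def}

\subsection{Definition of $\Delta_{n,+k}$, $\Delta_{n,-k}$ and $\Delta^\circ_j$}

Throughout, $X_1,X_2,\dots$ are independent with law $F$, and
\[
N=n+k,\qquad \lambda=k/n .
\]
The effects of adding $k$ observations and, for $k<n$, of deleting them are
\begin{align*}
\Delta_{n,+k}&=Y_{n+k}-Y_n=\frac1N\sum_{i=n+1}^{N}X_i-\frac{k}{nN}\sum_{i=1}^nX_i,\\
\Delta_{n,-k}&=Y_n-Y_{n-k}.
\end{align*}
The sign of $\Delta_{n,-k}$ is the one used in the resampling algorithm of \citet{MB}. Their initial definition has the opposite sign, and Theorem~\ref{Theo:Delete} covers both.

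We also need statistics with duplicated observations. For $j\ge1$ and $2jk\le n$, let
\[
\Delta^\circ_j=\frac1N\sum_{i=n-k+1}^{n}X_i-\frac{k}{nN}\left(\sum_{i=1}^{n-jk}X_i+\sum_{i=1}^{jk}X_i\right),
\]
and let $F_j^\circ$ be its law. Here the last $k$ observations act as the new batch. The first $n-jk$ act as the old sample, which is brought back to size $n$ by counting $jk$ of them twice.

The law of a variable $Z$ is written $\law(Z)$. For a finite signed measure $\mu$ we put $\mu(x)=\mu((-\infty,x])$ and $\|\mu\|=\sup_x|\mu(x)|$. Thus $\|F-G\|$ is the Kolmogorov distance. The total mass of $|\mu|$ is $\|\mu\|_1$.

\subsection{Convolution Products}

Products and powers of measures are convolutions. They satisfy
\begin{equation}\label{Eq:Conv}
\|\mu\nu\|\le\|\mu\|\,\|\nu\|_1 .
\end{equation}
Let $F_{[a]}$ be the law of $aX_1$. The definitions give
\begin{equation}\label{Eq:Laws}
\begin{aligned}
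\law(N\Delta_{n,+k})&=F^k\,F_{[-\lambda]}^{\,n},\\
\law((n-k)\Delta_{n,-k})&=F_{[1-\lambda]}^{\,k}\,F_{[-\lambda]}^{\,n-k},\\
\law(N\Delta^\circ_j)&=F^k\,F_{[-2\lambda]}^{\,jk}\,F_{[-\lambda]}^{\,n-2jk}.
\end{aligned}
\end{equation}

The last two laws come from the first by repeated \emph{merging}: a pair of terms $aX+bX'$ is replaced by $(a+b)X$, which saves one observation. We shall prove that merging a term from a group of size $m_1$ with a term from a group of size $m_2$ costs at most $C/\sqrt{m_1m_2}$. Deletion makes $k$ merges between groups of sizes $k$ and $n$, which suggests an error of order $\sqrt{k/n}$. Duplication makes its merges inside the group of size $n$, which suggests $k/n$.

The scale $n^2$ can be guessed from Bernoulli observations with parameter $p$. The expectation of any estimator is then a polynomial in $p$ of degree at most $n$, whereas $F_+(x)$ has degree up to $N$. A monomial of degree $N$ is uniformly close on $[-1,1]$ to a polynomial of degree $n$ precisely when $N$ is small compared with $n^2$ \citep{NR}. It turns out that arbitrary distributions are hardly more difficult than Bernoulli ones.

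\section{Uniform Approximation}
\label{Sec:Main}

Suprema over $F$ range over all probability distributions on the real line.

\subsection{With Deletion Alone}

Only one multiple of $\Delta_{n,-k}$ can stand in for $\Delta_{n,+k}$.

\begin{theorem}\label{Theo:Delete}
\begin{enumerate}[(i)]
\item There are absolute constants $c,C>0$ such that, for all $1\le k<n$,
\[
c\sqrt{\frac kn}\;\le\;\sup_F\left\|F_+-\law\left(\frac{n-k}{n+k}\,\Delta_{n,-k}\right)\right\|\;\le\; C\sqrt{\frac kn}.
\]
\item If $1\le k\le n/3$ and $\tau$ is any real number other than $\frac{n-k}{n+k}$, then
\[
\sup_F\left\|F_+-\law(\tau\Delta_{n,-k})\right\|>\frac1{40}.
\]
\end{enumerate}
\end{theorem}

Part (ii) excludes $\tau=\pm1$. It also excludes $\tau=\sqrt{(n-k)/(n+k)}$, which matches the variances and is exact for Gaussian data. The unfavorable distributions depend on $n$, so there is no conflict with expansions at fixed $F$.

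\subsection{With Duplication}

Duplication restores the rate $k/n$ and yields an expansion to every order.

\begin{theorem}\label{Theo:Duplicate}
\begin{enumerate}[(i)]
\item Let $d,k\ge1$ and $n\ge4dk$. For every $F$,
\[
\left\|F_+-\sum_{j=1}^d(-1)^{j-1}\binom dj F^\circ_j\right\|\le 90\left(\frac{56\,dk}{n}\right)^d .
\]
In particular $\|F_+-F_1^\circ\|\le Ck/n$ with an absolute constant $C$.
\item Let $n,k\ge1$ and let $R$ be any statistic of $X_1,\dots,X_n$, possibly randomized. Then
\[
\sup_F\|F_+-\law(R)\|\ge\frac{k}{4e(n+k)} .
\]
\end{enumerate}
\end{theorem}

The best worst-case error of a statistic is therefore of order $k/(n+k)$, and it vanishes if and only if $k=o(n)$. For $d=2$, part (i) reads
\[
F_+(x)-F_1^\circ(x)=F_1^\circ(x)-F_2^\circ(x)+\mathcal O(k^2/n^2)
\]
uniformly in both $x$ and $F$. The first order correction is itself a difference of resampling laws.

\subsection{Batches Larger than the Sample}
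\label{Sec:Large}

A signed combination of laws need not be the law of a statistic, so it can escape Theorem~\ref{Theo:Duplicate}(ii). To see how far this goes, consider the minimax bias
\[
B_{n,k}=\inf_{(\phi_x)}\ \sup_F\ \sup_x\ \bigl|E[\phi_x(X_1,\dots,X_n)]-F_+(x)\bigr|,
\]
where each $\phi_x$ is a bounded measurable real function.

For $1\le j\le N$, define the \emph{sequence with $j$ runs} as follows. Choose uniformly $j-1$ of the $N-1$ gaps between the positions $1,\dots,N$. They cut the positions into $j$ consecutive runs, and the $i$-th run is filled with copies of $X_i$. Let $G_j$ be the law of $\Delta_{n,+k}$ computed on this sequence. Then $G_N=F_+$, while $G_1,\dots,G_n$ use only the available observations.

\begin{theorem}\label{Theo:Large}
\begin{enumerate}[(i)]
\item For all $n,k\ge1$ there are real numbers $\gamma_1,\dots,\gamma_n$, depending only on $n$ and $k$, such that
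\[
B_{n,k}\le\sup_F\left\|F_+-\sum_{j=1}^n\gamma_jG_j\right\|\le80\,N^4(\ln N)\,e^{-n^2/(2N)} .
\]
\item If $n\to\infty$, $k/n\to\infty$ and $k=o(n^2/\ln n)$, then $\ln B_{n,k}\sim-n^2/(2k)$.
\item If $n\to\infty$ and $n^2/k$ stays bounded, then $\liminf B_{n,k}>0$.
\end{enumerate}
In particular, for $k\sim n^\alpha$ with $\alpha>0$, $B_{n,k}$ tends to $0$ if and only if $\alpha<2$.
\end{theorem}

The lower bound in (ii) uses only Bernoulli observations. Knowing in advance that the data take the values $0$ and $1$ would thus not even improve the constant in the exponent.

\section{Application to Resampling}
\label{Sec:Appli}

\subsection{Distribution of $\Delta_{n,+k}$ for Independent Data}

For $k\le n/4$, Theorem~\ref{Theo:Duplicate} leads to the following procedure:
\begin{enumerate}[(i)]
\item Shuffle the $n$ observations;
\item Set the last $k$ aside as a mock batch;
\item Complete the others to a sample of size $n$ by repeating the first $k$;
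\item Record how the mean of this sample changes when the mock batch is appended;
\item Form the empirical distribution of the recorded values over many shuffles.
\end{enumerate}
The output has expectation $F_1^\circ$. Its bias is $\mathcal O(k/n)$ whatever $F$ is, and no variance or cumulant has to be estimated. Any procedure whose output is a probability distribution defines a randomized statistic, namely a draw from that output. By Theorem~\ref{Theo:Duplicate}(ii), no such procedure has a worst-case bias of smaller order.

\subsection{Distribution of $\Delta_{n,+k}$ for Exchangeable Data}

Our upper bounds concern expressions that are linear in the joint law of the observations, and their constants do not involve $F$. They can be averaged over a random $F$. By de Finetti's theorem, they hold for every infinite exchangeable sequence. Since $G_1,\dots,G_n$ depend only on the law of the first $n$ terms, the triangle inequality gives the following consequence of Theorem~\ref{Theo:Large}(i).

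\begin{proposition}\label{Prop:Exch}
Suppose that the first $n$ terms of two infinite exchangeable real sequences have the same joint law. Then the two laws of $\Delta_{n,+k}$ are at Kolmogorov distance at most $160\,N^4(\ln N)\,e^{-n^2/(2N)}$.
\end{proposition}

\subsection{Discussion of the results}

\paragraph{About bias and variance:} Like the expansions of \citet{MB}, our theorems compare unconditional laws. They control the bias of a resampling distribution and make no claim about the level of a test. Uniform consistency is impossible for any method. Indeed, if $F$ has mass $1-1/N$ at $0$ and no other atom, the sample consists of zeros with probability at least $1/4$. It then looks like a sample from $\delta_0$, although the mass of $F_+$ at $0$ is at most $1/e$ in one case and $1$ in the other.

\paragraph{About the constants:} The numerical constants are not optimized. The weights in Theorem~\ref{Theo:Duplicate} have absolute sum less than $2^d$. The weights $\gamma_j$ can be very large, so Theorem~\ref{Theo:Large} describes what the law of the sample determines and is not meant as a practical algorithm. Its upper bound tends to $0$ for $k\le n^2/(17\ln n)$. We have not determined whether $B_{n,k}\to0$ for every $k=o(n^2)$.

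\paragraph{About Cram\'er's condition:} Smoothness of $F$ does not remove the lower bounds of Theorem~\ref{Theo:Delete}. The Kolmogorov distance is lower semicontinuous under weak convergence, so the examples survive the addition of a small enough Gaussian noise.

\section{Proofs}
\label{Sec:Proofs}

We call \emph{combination of order $N$} a map of the form
\begin{equation}\label{Eq:Comb}
\Psi(F)=\sum_w c_w\,F_{[w_1]}\cdots F_{[w_N]},
\end{equation}
where $w$ ranges over a fixed finite subset of $\mathbb R^N$ and the real coefficients $c_w$ do not depend on $F$. Shorter products are included, because $F_{[0]}=\delta_0$.

\subsection{Previous Results}

\begin{lemma}[Bonami]\label{Lem:Bonami}
For $I\subset\{-1,1\}^m$ and $S\subset\{1,\dots,m\}$, put $a_I(S)=2^{-m}\sum_{\omega\in I}\prod_{i\in S}\omega_i$. Then, for $0\le\rho\le1$,
\[
\sum_S\rho^{|S|}a_I(S)^2\le\left(2^{-m}|I|\right)^{2/(1+\rho)} .
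\]
\end{lemma}

This is the hypercontractive inequality of \citet{Bonami} applied to an indicator; see \citet[Chapter~9]{OD}.

\begin{lemma}[Markov]\label{Lem:Markov}
A real polynomial $q$ of degree at most $N$ satisfies
\[
\max_{[0,h]}|q'|\le\frac{2N^2}{h}\max_{[0,h]}|q| .
\]
\end{lemma}

See \citet[Chapter~5]{BE}.

\subsection{New Results}

We begin with an elementary reduction to finitely supported distributions.

\begin{lemma}\label{Lem:Poly}
Let $\Psi$ be a combination of order $N$, and fix $F$ and $x$. Let $\mathbb F_L$ be the empirical distribution of $L$ independent observations from $F$. There is a polynomial $q$ of degree less than $N$ such that
\[
q(0)=\Psi(F)(x),\qquad q(1/L)=E[\Psi(\mathbb F_L)(x)]\quad(L\ge1).
\]
In particular, the supremum of $\|\Psi(F)\|$ over all $F$ equals its supremum over finitely supported $F$.
\end{lemma}

\proofbegin Drawing $N$ times from $\mathbb F_L$ means drawing $N$ independent uniform indices in $\{1,\dots,L\}$. A given pattern of ties with $j$ classes has probability $L^{-(N-j)}\prod_{i=1}^{j-1}(1-i/L)$. This is a polynomial in $1/L$ of degree $N-1$, whose value at $0$ is $1$ if $j=N$ and $0$ otherwise. Given the pattern, the joint law of the values drawn does not depend on $L$, and for $j=N$ they are independent with law $F$. Summing over patterns gives $q$. The last assertion follows by letting $L\to\infty$. \proofend

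For a finitely supported signed measure $\mu$, define
\[
\|\mu\|_*=\inf\left\{\sum_l\bigl(\|\mu_l\|\,\|\mu_l\|_1\bigr)^{1/2}:\ \mu=\sum_l\mu_l\right\},
\]
where the infimum is over finite decompositions into finitely supported signed measures. This functional is homogeneous and subadditive, hence convex. Apply Eq.~\eqref{Eq:Conv} to a product $\mu_l\nu_{l'}$ in both orders, take the geometric mean of the two bounds and sum over $l,l'$. This gives
\begin{equation}\label{Eq:Young}
\|\mu\nu\|\le\|\mu\|_*\|\nu\|_* .
\end{equation}
The device is an interpolation form of the inequality of \citet{Young} for Stieltjes integrals; compare \citet{BP}. The next lemma is a Bessel inequality for $\|\cdot\|_*$.

\begin{lemma}\label{Lem:Cube}
Let $x_1,x_1',\dots,x_m,x_m'$ be real numbers. For $S\subset\{1,\dots,m\}$ put
\[
\mu_S=\prod_{i\in S}\frac{\delta_{x_i}-\delta_{x_i'}}2\ \prod_{i\notin S}\frac{\delta_{x_i}+\delta_{x_i'}}2 .
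\]
Then $\sum_{S\ne\emptyset}7^{-|S|}\|\mu_S\|_*^2\le90$.
\end{lemma}

\proofbegin For $\omega\in\{-1,1\}^m$, let $s(\omega)$ be the sum whose $i$-th term is $x_i$ if $\omega_i=1$ and $x_i'$ otherwise. Then
\[
\mu_S=2^{-m}\sum_\omega\Bigl(\prod_{i\in S}\omega_i\Bigr)\delta_{s(\omega)} .
\]
List the points of the cube in nondecreasing order of $s$. For $0\le l\le m$, let $\mathcal P_l$ be the partition of this list into $2^l$ consecutive blocks of equal size. For a block $I$ put $z_I=\min_Is$, and set
\[
\mu_{S,l}=\sum_{I\in\mathcal P_l}a_I(S)\,\delta_{z_I}.
\]
We have $\mu_{S,m}=\mu_S$, and $\mu_{S,0}=0$ for $S\neq\emptyset$. Let $J^+$ denote the upper half of a block $J$. The lower half has the same minimum as $J$, so
\[
\nu_{S,l}:=\mu_{S,l}-\mu_{S,l-1}=\sum_{J\in\mathcal P_{l-1}}a_{J^+}(S)\,\bigl(\delta_{z_{J^+}}-\delta_{z_J}\bigr).
\]
Put $e_{S,l}^2=\sum_{J\in\mathcal P_{l-1}}a_{J^+}(S)^2$. The intervals $[z_J,z_{J^+})$ are pairwise disjoint, hence $\|\nu_{S,l}\|\le e_{S,l}$. The Cauchy--Schwarz inequality gives $\|\nu_{S,l}\|_1\le2^{(l+1)/2}e_{S,l}$. Therefore
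\[
\|\mu_S\|_*\le\sum_{l=1}^m2^{(l+1)/4}e_{S,l}\qquad(S\ne\emptyset).
\]
Each of the $2^{l-1}$ sets $J^+$ occupies a fraction $2^{-l}$ of the cube. Lemma~\ref{Lem:Bonami} with $\rho=1/7$ yields $\sum_S7^{-|S|}e_{S,l}^2\le2^{l-1}2^{-7l/4}$. By Minkowski's inequality,
\[
\Bigl(\sum_{S\ne\emptyset}7^{-|S|}\|\mu_S\|_*^2\Bigr)^{1/2}\le2^{-1/4}\sum_{l\ge1}2^{-l/8}=\frac{2^{-1/4}}{2^{1/8}-1}<\sqrt{90},
\]
as required. \proofend

We can now bound the cost of merging.

\begin{proposition}\label{Prop:Merge}
For every distribution $F$, all real $a,b$ and all integers $m_1,m_2\ge d\ge1$,
\[
\left\|\bigl(F_{[a+b]}-F_{[a]}F_{[b]}\bigr)^d\,F_{[a]}^{\,m_1-d}\,F_{[b]}^{\,m_2-d}\right\|\le90\left(\frac{14\,d}{\sqrt{m_1m_2}}\right)^d .
\]
\end{proposition}

\proofbegin By Lemma~\ref{Lem:Poly} we may assume that $F$ is finitely supported, so all expectations below are finite sums. Let $X_1,X_1',X_2,X_2',\dots$ be independent with law $F$, and put $D_i^a=(\delta_{aX_i}-\delta_{aX_i'})/2$. Expanding the product shows that
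\[
F_{[a+b]}-F_{[a]}F_{[b]}=2E[D_i^aD_i^b].
\]
The measure to be bounded is thus $2^dE[AB]$, where
\[
A=D_1^a\cdots D_d^a\,F_{[a]}^{\,m_1-d},\qquad B=D_1^b\cdots D_d^b\,F_{[b]}^{\,m_2-d}.
\]
Form the measures $\mu_S$ of Lemma~\ref{Lem:Cube} from the pairs $(aX_i,aX_i')$, $i\le m_1$. Then $A$ is the conditional expectation of $\mu_{\{1,\dots,d\}}$ given the first $d$ pairs. The $\binom{m_1}d$ random measures $\mu_S$ with $|S|=d$ have the same distribution. Jensen's inequality and Lemma~\ref{Lem:Cube} give
\[
E\|A\|_*^2\le E\|\mu_{\{1,\dots,d\}}\|_*^2\le90\cdot7^d\binom{m_1}d^{-1}\le90\left(\frac{7d}{m_1}\right)^d .
\]
The same bound holds for $B$ with $m_2$ in place of $m_1$. By Eq.~\eqref{Eq:Young} and the Cauchy--Schwarz inequality, $\|E[AB]\|\le(E\|A\|_*^2\,E\|B\|_*^2)^{1/2}$, and the result follows. \proofend

\textbf{Remark:} For symmetric $F$, the choice $d=1$, $a=1$, $b=-1$ recovers the known bound $\|F^n-F^{n+2}\|\le C/n$ \citep[Chapter~V]{AZ}.

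\medskip
The two remaining lemmas serve for large batches. The first treats characteristic functions, which it writes as products of unitary operators and projections. A quadratic saving for such products is familiar in quantum query complexity \citep{LL}, and this suggested the statement.

\begin{lemma}\label{Lem:Runs}
Let $1\le n<N$. Given real $c_1,\dots,c_N$, let $g_j$ be the characteristic function of $\sum_{l=1}^Nc_lZ_l$, where $(Z_1,\dots,Z_N)$ is the sequence with $j$ runs. There are real numbers $\gamma_1,\dots,\gamma_n$, depending only on $n$ and $N$, such that for all $F$ and $t$,
\[
\Bigl|g_N(t)-\sum_{j=1}^n\gamma_jg_j(t)\Bigr|\le e^{-n^2/(2N)} .
\]
\end{lemma}

\proofbegin On the complex space $L^2(F)$, let $\Pi$ be the orthogonal projection onto the constants, and let $U_l$ be multiplication by $x\mapsto e^{itc_lx}$. Put $s=n/N$, $r=e^{-s}$ and
\[
a(z)=\frac{r+z}{1+rz},\qquad b(z)=\frac{r-z}{1-rz},\qquad T_z=a(z)\Pi+b(z)(\mathrm{Id}-\Pi).
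\]
For $|z|\le1$ we have $|a(z)|\le1$ and $|b(z)|\le1$, so $T_z$ is a contraction. The function
\[
u(z)=\int\bigl(U_1T_zU_2T_z\cdots T_zU_N\mathbf 1\bigr)\,dF
\]
is therefore analytic for $|z|<1/r$ and bounded by $1$ for $|z|\le1$.

Expand each of the $N-1$ factors $T_z$ as $b\,\mathrm{Id}+(a-b)\Pi$. The gaps at which $\Pi$ is chosen cut $1,\dots,N$ into runs. The corresponding integral is the product over these runs of $E\exp(itX_1\sum_{l\in\text{run}}c_l)$. Grouping the terms by their number of runs gives
\begin{equation}\label{Eq:Runs}
u(z)=\sum_{j=1}^N\binom{N-1}{j-1}\bigl(a(z)-b(z)\bigr)^{j-1}b(z)^{N-j}g_j(t).
\end{equation}
Write $u(z)=\sum_{l\ge0}u_lz^l$. Since $a(0)=b(0)$, Eq.~\eqref{Eq:Runs} shows that $u_0,\dots,u_{n-1}$ are linear combinations of $g_1(t),\dots,g_n(t)$, with real coefficients depending only on $n$ and $N$. Since $b(r)=0$ and $a(r)=1/\cosh s$, it also shows that
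\[
g_N(t)=(\cosh s)^{N-1}u(r).
\]

The Poisson kernel $\sum_{l\in\mathbb Z}r^{|l|}e^{il\theta}$ is nonnegative with mean $1$. Averaging $u(e^{i\theta})e^{-in\theta}$ against it gives $|\sum_{l\ge0}u_lr^{|l-n|}|\le1$. After multiplication by $r^n$ this becomes
\[
\Bigl|u(r)-\sum_{l=0}^{n-1}(r^l-r^{2n-l})u_l\Bigr|\le r^n .
\]
Let $\gamma_j$ be the coefficient of $g_j(t)$ in $(\cosh s)^{N-1}\sum_{l<n}(r^l-r^{2n-l})u_l$. The error is then at most
\[
(\cosh s)^{N-1}r^n\le e^{Ns^2/2-ns}=e^{-n^2/(2N)},
\]
which proves the lemma. \proofend

Two distributions with uniformly close characteristic functions can be far apart in Kolmogorov distance. The next lemma shows that the loss is only polynomial when the bound is known for all $F$ simultaneously. It combines the classical bound on integer weights of threshold functions \citep{MTT} with an extrapolation in $1/L$ of the kind used by \citet{CGTV}.

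\begin{lemma}\label{Lem:Transfer}
Suppose that every $w$ in Eq.~\eqref{Eq:Comb} has integer entries with $\sum_l|w_l|\le W$, where $W\ge1$. Suppose also that, for every $F$, the Fourier transform of $\Psi(F)$ is bounded in modulus by $\eps$. Then, for every $F$,
\[
\|\Psi(F)\|\le40\,N^4\ln(W+2)\,\eps .
\]
\end{lemma}

\proofbegin First let $F=\sum_{i=1}^Lp_i\delta_{x_i}$, and fix $x$. Put
\[
V=\Bigl\{v\in\mathbb Z^L:\sum_i|v_i|\le W\Bigr\},\qquad V_-=\Bigl\{v\in V:\sum_iv_ix_i\le x\Bigr\}.
\]
Consider the polyhedron of all $(y,y_0)\in\mathbb R^L\times\mathbb R$ such that
\[
\langle v,y\rangle-y_0\le0\quad(v\in V_-),\qquad\langle v,y\rangle-y_0\ge1\quad(v\in V\setminus V_-).
\]
It contains a large multiple of $(x_1,\dots,x_L,x)$. It contains no line, because $V$ contains $0$ and the unit vectors. It therefore has a vertex, which solves $L+1$ linearly independent constraints with equality. Multiply this vertex by the absolute value of the determinant of that system. The result still lies in the polyhedron. By Cramer's rule its coordinates are, up to sign, determinants of integer matrices whose rows have $\ell^1$ norm at most $W+2$. We obtain an integer point $(y,y_0)$ with $|y_i|\le(W+2)^{L+1}$.

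Put $F'=\sum_ip_i\delta_{y_i}$. Couple samples from $F$ and $F'$ by drawing the same indices $i$. The two values of a sum with weights $w$ are then $\sum_iv_ix_i$ and $\langle v,y\rangle$ for the same $v\in V$. Hence $\Psi(F)(x)=\Psi(F')(y_0)$. The measure $\Psi(F')$ is carried by the integers of modulus at most $W(W+2)^{L+1}$. So $\Psi(F')(y_0)$ is either $0$ or the mass of $J$ consecutive integers, with $1\le J\le2(W+2)^{L+2}$. Fourier inversion on the integers gives
\begin{equation}\label{Eq:Atoms}
|\Psi(F)(x)|\le\frac\eps\pi\int_0^\pi\min\Bigl(J,\frac\pi\theta\Bigr)d\theta=\eps(1+\ln J)\le\eps(L+4)\ln(W+2).
\end{equation}

Now let $F$ be arbitrary and take $q$ from Lemma~\ref{Lem:Poly}. By Eq.~\eqref{Eq:Atoms}, $|q(1/L)|\le20N^4\ln(W+2)\,\eps$ for $L\le16N^4$. Let $M$ be the maximum of $|q|$ on $[0,1/(4N^2)]$. Every point of this interval is within $1/(16N^4)$ of some $1/L$ with $4N^2\le L\le16N^4$. On the interval, $|q'|\le8N^4M$ by Lemma~\ref{Lem:Markov}. Thus
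\[
M\le20N^4\ln(W+2)\,\eps+M/2,
\]
and the lemma follows from $|\Psi(F)(x)|=|q(0)|\le M$. \proofend

\subsection{Proof of Theorem~\ref{Theo:Delete}}

\emph{Upper bound in (i).} For $0\le j\le k$ put $K_j=F_{[1-\lambda]}^{\,j}F^{k-j}F_{[-\lambda]}^{\,n-j}$. By Eq.~\eqref{Eq:Laws} and scale invariance, the distance to be bounded is $\|K_k-K_0\|$. We have
\[
K_{j+1}-K_j=F_{[1-\lambda]}^{\,j}\bigl(F_{[1-\lambda]}-FF_{[-\lambda]}\bigr)F^{k-j-1}F_{[-\lambda]}^{\,n-j-1}.
\]
Apply Eq.~\eqref{Eq:Conv} and Proposition~\ref{Prop:Merge} with $d=1$, $a=1$ and $b=-\lambda$:
\[
\|K_k-K_0\|\le\sum_{j=0}^{k-1}\frac{1260}{\sqrt{(k-j)(n-j)}}\le2520\sqrt{\frac k{n-k}} .
\]
This settles the case $k\le n/2$. For larger $k$ the trivial bound $1$ is enough.

\medskip
\emph{Lower bound in (i).} If $\sqrt\lambda>1/120$, the bound follows from Theorem~\ref{Theo:Duplicate}(ii), which is proved independently below. Otherwise, take $F$ Bernoulli with parameter $p=1/(2k)$. Let $U,U',T$ be independent binomial variables with parameter $p$ and sizes $k,k,n-k$. Then
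\[
K_0=\law\bigl(U'-\lambda(T+U)\bigr),\qquad K_k=\law\bigl((1-\lambda)U-\lambda T\bigr).
\]
Put $\pi_0=P(U=0)$, let $h$ be a mode of $T$, and take $x=-\lambda(h+1)$. Restricting to $U'=0$ in the first law, and separating $U=0$ from $U\ge1$ in the second, we get
\begin{align*}
K_0(x)&\ge\pi_0P(T>h)+\pi_0(1-\pi_0)P(T=h),\\
K_k(x)&\le\pi_0P(T>h)+P(T\ge1/\lambda).
\end{align*}
The mean and the variance of $T$ are at most $1/(2\lambda)$. Chebyshev's inequality gives $P(T\ge1/\lambda)\le2\lambda$ and $P(|T-ET|<\lambda^{-1/2})\ge1/2$. The latter event involves at most $3\lambda^{-1/2}$ values of $T$, so $P(T=h)\ge\sqrt\lambda/6$. Finally $1/2\le\pi_0\le e^{-1/2}$, whence $\pi_0(1-\pi_0)\ge1/5$. Altogether,
\[
K_0(x)-K_k(x)\ge\frac{\sqrt\lambda}{30}-2\lambda\ge\frac{\sqrt\lambda}{60}.
\]

\medskip
\emph{Part (ii).} Take $F$ Bernoulli with parameter $p=1/(4n)$, and put $x=-k/(nN)$. We have $\Delta_{n,+k}=x$ when one old observation equals $1$ and all other observations equal $0$. Hence
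\[
P(\Delta_{n,+k}=x)\ge np(1-Np)\ge\frac16 .
\]
If the $k$ deleted observations vanish and at most one of the others equals $1$, then $\tau\Delta_{n,-k}$ is $0$ or $-\tau k/(n(n-k))$. Neither value equals $x$, so
\[
P(\tau\Delta_{n,-k}=x)\le kp+\frac{(np)^2}2\le\frac{11}{96}.
\]
The two atoms differ by at least $5/96$. The Kolmogorov distance is thus at least $5/192>1/40$. \proofend

\subsection{Proof of Theorem~\ref{Theo:Duplicate}}

\emph{Part (i).} Put $H=F_{[-\lambda]}$. By Eq.~\eqref{Eq:Laws} and the binomial formula, the norm to be bounded is that of
\[
F^k\bigl(H^{2k}-H_{[2]}^{\,k}\bigr)^dH^{n-2dk}.
\]
We have
\[
H^{2k}-H_{[2]}^{\,k}=\bigl(H^2-H_{[2]}\bigr)\sum_{i=0}^{k-1}H^{2i}H_{[2]}^{\,k-1-i},
\]
and the sum is a positive measure of mass $k$. Put $m=d+\lfloor n/4\rfloor$, so that $m\ge n/4$ and $2(m-d)\le n-2dk$. By Eq.~\eqref{Eq:Conv} and Proposition~\ref{Prop:Merge}, applied to $H$ with $a=b=1$ and $m_1=m_2=m$, the norm is at most
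\[
k^d\left\|\bigl(H_{[2]}-H^2\bigr)^dH^{2(m-d)}\right\|\le90\left(\frac{14\,dk}m\right)^d\le90\left(\frac{56\,dk}n\right)^d .
\]

\medskip
\emph{Part (ii).} Let $\eps$ be the supremum in the statement. Take the mixture $F$ that gives weight $1-p$ to $\delta_0$ and weight $p$ to the uniform law on $[0,1]$. Then
\begin{equation}\label{Eq:Zero}
P(\Delta_{n,+k}=0)=(1-p)^N,
\end{equation}
and $P(R=0)$ is within $2\eps$ of this value. The case $p=0$ shows that, on the sample consisting of zeros, $R$ vanishes with probability at least $1-2\eps$. For general $p$ this implies
\[
(1-p)^n(1-2\eps)\le(1-p)^N+2\eps,
\]
and so $4\eps\ge(1-p)^n\bigl(1-(1-p)^k\bigr)$. Choose $p$ with $(1-p)^k=n/N$. Then $(1-p)^n=(1+k/n)^{-n/k}\ge1/e$, and $4\eps\ge k/(eN)$. \proofend

\subsection{Proof of Theorem~\ref{Theo:Large}}

\emph{Part (i).} For $j\le n$, the value $G_j(x)$ is the expectation of a bounded function of $X_1,\dots,X_n$. This gives the first inequality.

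For the second, write $nN\Delta_{n,+k}=\sum_lc_lX_l$, with $c_l=-k$ for $l\le n$ and $c_l=n$ for $l>n$. Take the numbers $\gamma_j$ from Lemma~\ref{Lem:Runs}. After dilation by $nN$, the measure $F_+-\sum_j\gamma_jG_j$ is a combination of order $N$ whose weights are sums of the $c_l$ over runs. These weights are integers with absolute sum at most $W=2nk$. The Fourier transform is bounded by $e^{-n^2/(2N)}$ for every $F$. Since $W+2\le N^2$, Lemma~\ref{Lem:Transfer} gives the result.

\medskip
\emph{Part (ii).} Put $\Lambda=n^2/N$. The assumptions imply $\Lambda\sim n^2/k$ and $\ln N=o(\Lambda)$. Part (i) therefore gives $\ln B_{n,k}\le-(1/2-o(1))\Lambda$.

For the converse, consider an estimator with worst-case bias $\beta$, and take $F$ Bernoulli with parameter $p\in[0,1]$. Each $E[\phi_x]$ is a polynomial in $p$ of degree at most $n$. The variable $nN\Delta_{n,+k}$ takes values in a fixed set of at most $N^2$ points, and the probability of each point is a difference of two values of $F_+$. So its characteristic function at $\pi/n$, which equals
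\[
(1-2p)^k\bigl(1-p+pe^{-i\pi k/n}\bigr)^n,
\]
is uniformly within $2N^2\beta$ of a polynomial in $p$ of degree at most $n$. With $y=1-2p$ and $\psi=-\pi k/(2n)$, this function is $e^{in\psi}h(y)$, where
\[
h(y)=y^k(\cos\psi-iy\sin\psi)^n .
\]
Write $h(\cos\theta)=\sum_{|j|\le N}h_je^{ij\theta}$. A polynomial of degree $n$ in $\cos\theta$ has no frequency above $n$. Taking the infimum over estimators, we get
\begin{equation}\label{Eq:High}
|h_j|\le2N^2B_{n,k}\qquad(j>n).
\end{equation}

For real $s$ and $y=\cos(\theta-is)$, we have $|y|\le\cosh s$ and
\[
|\cos\psi-iy\sin\psi|^2=\cosh^2s-(\sin\psi\sin\theta-\cos\psi\sinh s)^2\le\cosh^2s .
\]
Hence $|h_j|e^{js}\le(\cosh s)^N\le e^{Ns^2/2}$. The choice $s=j/N$ gives
\begin{equation}\label{Eq:Gauss}
|h_j|\le e^{-j^2/(2N)} .
\end{equation}
On the other hand, for every real $s$,
\begin{equation}\label{Eq:Growth}
(\cosh s)^k\le|h(\cosh s)|\le\sum_{|j|\le N}|h_j|e^{js}.
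\end{equation}

Fix $\eta>0$ and take $s=(1+\eta)n/N$. Since $s\to0$ and $k\sim N$, the left side of Eq.~\eqref{Eq:Growth} is $\exp\{((1+\eta)^2/2+o(1))\Lambda\}$. By Eq.~\eqref{Eq:Gauss}, each term with $|j-(1+\eta)n|\ge\eta n$ is at most $\exp\{((1+\eta)^2-\eta^2)\Lambda/2\}$. The sum of these terms is negligible, because $\ln N=o(\Lambda)$. The other terms have $n<j<(1+2\eta)n$, and by Eq.~\eqref{Eq:High} each is at most $2N^2B_{n,k}\,e^{(1+\eta)(1+2\eta)\Lambda}$. It follows that
\[
\liminf\frac{\ln B_{n,k}}\Lambda\ge\frac{(1+\eta)^2}2-(1+\eta)(1+2\eta).
\]
The right side tends to $-1/2$ as $\eta\to0$.

\medskip
\emph{Part (iii).} Consider again an estimator with worst-case bias $\beta$, and use the mixtures of Eq.~\eqref{Eq:Zero}. For $\eta>0$, $E[\phi_0-\phi_{-\eta}]$ is a polynomial in $p$ of degree at most $n$, and it is within $2\beta$ of $P(-\eta<\Delta_{n,+k}\le0)$. As $\eta\to0$, this probability tends to $(1-p)^N$ uniformly in $p$. Indeed, there are finitely many possible sets of indices of nonzero observations, and given any nonempty one $\Delta_{n,+k}$ has a continuous law that does not depend on $p$.

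Substitute $1-p=\cos^2(\theta/2)$. Then $(1-p)^N=E[e^{i\xi\theta}]$, where $\xi+N$ is binomial with size $2N$ and parameter $1/2$. Let $m=\lceil\sqrt N\rceil$ and average over $\theta$ against
\[
e^{-i(n+m)\theta}\sum_{|j|<m}\Bigl(1-\frac{|j|}m\Bigr)e^{ij\theta}.
\]
The modulus of this function is the Fej\'er kernel, which has mean $1$. The averaging annihilates every trigonometric polynomial of degree at most $n$. Letting $\eta\to0$, we obtain
\[
2\beta\ge E\left[\Bigl(1-\frac{|\xi-n-m|}m\Bigr)_+\right]\ge\frac12P\Bigl(|\xi-n-m|\le\frac m2\Bigr).
\]
When $n=\mathcal O(\sqrt N)$, the central limit theorem shows that the last probability stays bounded away from $0$. \proofend

\end{document}
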